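# Fisher-split and Poly-split: highest density regions from polynomially many instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The highest predictive density (hpd) set is the smallest prediction region with a given conditional coverage. Existing proofs that a conformal method converges to it go through a consistent estimate of the conditional density, whose cost explodes with the dimension. We show that such an estimate is not needed. For a nonparametric class of smooth, possibly multimodal conditional densities, we give a conformal method, Fisher-split, that recovers the hpd set to any fixed accuracy from a number of instances that is polynomial in the dimensions of both the features and the target. Its conditional coverage and volume radius are also close to those of the oracle. In the same class, estimating the density of a $p$-dimensional target requires $\exp(cp^{1/3})$ instances. For strongly log-concave targets and $d\ge p$ Gaussian features, the method attains the minimax error, which is of order $\sqrt{\log d/\log n}$ in the high-dimensional range of sample sizes. When the joint law is smooth and strongly log-concave, a second method, Poly-split, reaches any fixed accuracy in polynomial time.

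## 1 Goals in High-Dimensional Conformal Prediction

A prediction method uses past instances to assign a region $C(x)\subset\mathbb R^p$ to each value $x$ of the features. The region should contain the target of a new instance $(X,Y)$. Conformal methods guarantee this on average (Vovk et al., 2005).

**Definition 1.** A method is *marginally valid* if $\mathbb P(Y\in C(X))\ge1-\alpha$ whenever the instances are exchangeable.

One would also like the region to be small and to have the right coverage at each $x$. This requires assumptions (Lei and Wasserman, 2014; Barber et al., 2021), and the benchmark is the hpd set.

Write the conditional density as $f_x(y)=e^{-V(x,y)}$, and let $q(x)$ be the smallest $(1-\alpha)$-quantile of $V(x,Y)$ given $X=x$. The hpd set $C^*(x)$ is $\{y:V(x,y)<q(x)\}$, together with enough of $\{y:V(x,y)=q(x)\}$, nearest the origin first, to make its coverage exactly $1-\alpha$.

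**Definition 2.** The *error* and the *volume radius ratio* of a method are
$$\mathrm{Err}=\mathbb P\big(Y\in C(X)\triangle C^*(X)\big),\qquad \mathrm{Rad}=\big(|C(X)|/|C^*(X)|\big)^{1/p},$$
where $|\cdot|$ is Lebesgue measure and the probability is over the data and the new instance.

Izbicki et al. (2022) introduced $\mathrm{Err}\to0$ as the meaning of convergence to the hpd set. It controls conditional coverage, since
$$\mathbb E\big|\mathbb P(Y\in C(X)\mid X,\text{data})-(1-\alpha)\big|\le\mathrm{Err}.\tag{1}$$
It does not control volume, so we track $\mathrm{Rad}$ as well.

Izbicki et al. (2022) designed CD-split and HPD-split for high-dimensional problems and showed convergence given a uniformly consistent density estimate. This leaves the difficulty of high dimension inside an assumption. Ohn (2026) has since found the minimax rates over Hölder classes in fixed dimension. With $d$ features, the volume of the symmetric difference cannot decay faster than $n^{-\beta/(2\beta+d+p)}$, which is the density estimation rate. This suggests that hpd sets are as hard to learn as densities.

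This paper shows that in high dimension they are much easier. We assume a smooth log-density, a log-Sobolev inequality, and features on which scalar Lipschitz regression is feasible. We assume no parametric form, sparsity, independence or low intrinsic dimension. The results are as follows.

- The hpd set can be learned from polynomially many instances (Theorem 12), and in polynomial time when the joint law is strongly log-concave (Theorem 13).
- For strongly log-concave targets, the degree of the polynomial has the optimal order in the accuracy (Theorem 14).
- At these sample sizes, every density estimator has worst-case total variation error tending to one (Theorem 16).

To our knowledge, these are the first guarantees of convergence to the hpd set that are polynomial in both dimensions over such a class.

Section 2 reviews earlier strategies. Section 3 presents the inequality behind our results and the two methods. Section 4 states their properties. Proofs are collected in the Appendix.

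## 2 Review of some strategies for high dimensions

We use the split method. The data consist of three samples $\mathbb D_1,\mathbb D_2,\mathbb D_3$ of size $n$, and $\mathbb P_i$ denotes an average over $\mathbb D_i$. A score $S(x,y)\in(-\infty,\infty]$ is fitted on the first two. Let $\hat S$ be its $\lceil(1-\alpha)(n+1)\rceil$-th smallest value on $\mathbb D_3$, or $\infty$ if this rank exceeds $n$. The region is
$$C(x)=\{y:S(x,y)\le\hat S\}.\tag{2}$$

Conditional coverage requires a cutoff that adapts to $x$. CD-split and HPD-split take the form of this adaptation from the fitted density. Other methods learn it by regression on held-out data (Gibbs et al., 2025; Plassier et al., 2025; Ohn, 2026), and we follow them. Ohn (2026) shows that such a regression repairs coverage even when the density estimate is inconsistent, but the accompanying guarantee for the shape of the region needs an accurate estimate. For high-dimensional targets, Gao et al. (2025) allow arbitrary distributions and compete in volume with restricted shapes, such as balls.

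We fit log-densities by score matching (Hyvärinen, 2005). Koehler et al. (2023) analyze it under log-Sobolev inequalities, for model classes of bounded complexity. Over smooth nonparametric classes, making its loss small in absolute terms suffers from the curse of dimensionality (Wibisono et al., 2024). We will need the loss to be small only per coordinate.

Finally, Bizeul and Klartag (2025) show that a Lipschitz function of a Gaussian vector can be learned from polynomially many instances, by polynomial approximation. Our upper bounds use this idea, and Theorem 14 adapts their lower bound.

## 3 Conformal predictions based on the Fisher divergence

Throughout, $\nabla$ and $\Delta$ act on $y$.

**Definition 3.** The *Fisher divergence* of a function $U(x,y)$ is
$$J_x=\mathbb E\big[|\nabla U-\nabla V|^2\mid X=x\big],\qquad J=\mathbb E J_X .$$

Integration by parts gives $J=\mathbb E[|\nabla U|^2-2\Delta U]+\mathbb E|\nabla V|^2$, so $J$ can be minimized from data. The usual route from $J$ to prediction regions passes through total variation and needs $J\to0$. The next theorem needs only $J/p\to0$. It concerns a fixed $x$, which we omit.

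**Theorem 4.** Let $Y$ have density $e^{-V}$ on $\mathbb R^p$, with $V\in C^2$ and $\|\nabla^2V\|_{op}\le L$. Assume the Poincaré inequality $\operatorname{Var}u(Y)\le\mathbb E|\nabla u(Y)|^2$. Let $U$ be locally Lipschitz with $J<\infty$, and put $t^*=q+\mathbb E(U-V)$. Then, for every $t$,
$$\mathbb P\big(Y\in\{U\le t\}\triangle C^*\big)\le\frac{10L\sqrt J+6L|t-t^*|}{\sqrt p}+\frac{8L^2}{p}.$$

No margin condition is assumed. The variable $V(Y)$ is automatically spread over a range of order $\sqrt p$, while $U-V$ fluctuates by at most $\sqrt J$. The mean of $U-V$ can be far larger than $\sqrt p$, but a cutoff learned from data absorbs it.

**Example 5 [An inconsistent estimate].** Let $X$ be uniform on $\{0,1\}$ and $Y\mid X\sim N(Xv,I)$, with $|v|^2=p^{3/4}$. Estimate both conditional laws by $N(0,I)$. At $x=1$ the total variation error tends to one. Nevertheless, by Theorem 4, a centered ball of suitable radius has error $O(p^{-1/8})$.

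With this estimate, CD-split and HPD-split use the same ball for both values of $x$. For $\alpha<1/2$, their conditional coverages tend to $1$ and $1-2\alpha$. So the cutoff cannot be read from the fitted density.

### 3.1 Fisher-split

**Definition 6 (Fisher-split).** The inputs are a finite family $\mathcal G$ of conditional densities and a finite family $\mathcal T$ of functions of $x$.

1. Choose $e^{-U}\in\mathcal G$ that minimizes $\mathbb P_1[|\nabla U|^2-2\Delta U]$.
2. Choose $\hat t\in\mathcal T$ that minimizes
$$\max_{t'\in\mathcal T}\ \mathbb P_2\Big[\operatorname{sign}\big(t(X)-t'(X)\big)\big(\mathbb I\{U(X,Y)\le t(X)\}-(1-\alpha)\big)\Big].$$
3. Return the region (2) with $S=U-\hat t$.

Step 2 is a minimum distance rule of the type introduced by Yatracos (1985).

### 3.2 Poly-split: polynomial time

Fisher-split searches through very large families. Poly-split replaces the searches by regressions. A sublevel set of a polynomial can have infinite volume, so Step 3 builds a set $\Gamma(x)$ that caps the volume.

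**Definition 7 (Poly-split).** Let $X\in\mathbb R^d$. The inputs are $\eta\in(0,1/2)$ and integers $s,s',s'',M$.

1. Let $U$ minimize $\mathbb P_1[|\nabla U|^2-2\Delta U+\eta U^2]$ over polynomials in $(x,y)$ of degree at most $s$.
2. Let $\hat t$ be a quantile regression of $U(X,Y)$ on $X$, with loss $\psi(r)=\max\{(1-\alpha)r,-\alpha r\}$, over polynomials $t$ of degree at most $s'$ with $\mathbb P_1t^2\le p^2$. Compute it by one pass of averaged projected stochastic subgradient descent through $\mathbb D_2$, in a $\mathbb P_1$-orthonormal basis.
3. Group the intervals $[i/M,(i+1)/M)$, $i\in\mathbb Z$, into their classes $I_1,\dots,I_{M^2}$ modulo $M$. For each $j\le p$, use $\mathbb D_1$ to regress $Y_j$ and each $\mathbb I\{Y_j\in I_l\}$, by least squares, on polynomials of degree at most $s''$ in $z=(x,y_1,\dots,y_{j-1})$. Call the fits $\hat m(z)$ and, after projection on the simplex, $\hat\pi_l(z)$. Set
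$$g_j^0(y_j|z)=M\,\mathbb I\{|y_j-\hat m(z)|\le M/2\}\sum_l\hat\pi_l(z)\mathbb I\{y_j\in I_l\},\qquad g_j=(1-\eta)g_j^0+\tfrac\eta2e^{-|y_j-\hat m(z)|}.$$
With $g=\prod_jg_j$ and $\hat h=-\mathbb P_2\log g$, let $\Gamma(x)=\{y:-\log g(y|x)\le\hat h+\sqrt\eta\,p\}$.
4. Return the region (2) with $S=U-\hat t$ for $y\in\Gamma(x)$, and $S=\infty$ otherwise.

If one of the empirical Gram matrices is singular, set $S=0$.

## 4 Theoretical properties of Fisher-split and Poly-split

### 4.1 Marginal validity

Both methods end with the split step, so the standard rank argument gives the following.

**Theorem 8.** Fisher-split and Poly-split are marginally valid.

### 4.2 Convergence to the hpd set from polynomially many instances

From now on the instances are i.i.d., and $X$ takes values in a separable metric space $(\mathcal X,\rho)$. Fix $x_0\in\mathcal X$, $L\ge1$ and $R\ge\sqrt p$.

**Assumption 9.** The conditional density belongs to the class $\mathcal F$ defined by the following conditions, for all $x,x',y$:

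(i) $V(x,\cdot)\in C^2$ and $\|\nabla^2V(x,y)\|_{op}\le L$;

(ii) $\mathrm{KL}(g\|f_x)\le\frac12\int|\nabla\log(g/f_x)|^2g$ for every density $g$ (log-Sobolev inequality);

(iii) $|\nabla V(x,y)-\nabla V(x',y)|\le L\rho(x,x')$;

(iv) the mean of $f_{x_0}$ has norm at most $R$.

We write $\mathcal F_c$ for the subclass with $\nabla^2V\succeq I$, in which (ii) is automatic.

**Assumption 10.** The law of $X$ is at most $B\nu$, where $\nu$ is a known probability measure with $\int e^{\rho(x,x_0)^2/R^2}d\nu\le2$. For each integer $s\ge1$ there is a space $\Phi_s\subset L^2(\nu)$, of dimension $N_s$, whose distance from every 1-Lipschitz function is at most $s^{-1/2}$.

**Example 11.** After rescaling, (i) and (ii) hold with dimension-free constants for well-conditioned log-concave densities and their smooth bounded perturbations. They also hold for products of a fixed mixture of two unit-variance Gaussians, which can have $2^p$ modes. Condition (iii) holds, for instance, in location families with a 1-Lipschitz location.

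Assumption 10 holds when $\nu$ is standard Gaussian or uniform on $[-1,1]^d$. One takes $R=2\sqrt{d+p}$ and lets $\Phi_s$ be the polynomials of degree at most $s$, so $N_s\le(d+1)^s$ (Bizeul and Klartag, 2025, Section 2).

Below, $K$ and $c$ are positive constants that depend only on $L,B,\alpha$ and may change from line to line.

**Theorem 12.** Let $p^{-1/4}\le\varepsilon\le1$ and $s=\lceil\varepsilon^{-2-4L}\rceil$. There are families $\mathcal G$ and $\mathcal T$, which do not depend on the unknown distribution, with the following property. Under Assumptions 9 and 10, if
$$n\ge R^5N_s(3Lp)^{2s},$$
then Fisher-split satisfies
$$\mathrm{Err}\le K\varepsilon,\qquad\mathbb P(\mathrm{Rad}>e^u)\le K(\varepsilon+\varepsilon^2/u)\quad\text{for all }u>0.$$
Over $\mathcal F_c$, the same holds with $s=\lceil\varepsilon^{-2}\rceil$.

For the features in Example 11, $(d+p)^{Ks}$ instances suffice. By (1), the conditional coverage deviation is also at most $K\varepsilon$. The next result needs no knowledge of the law of $X$.

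**Theorem 13.** For every $\varepsilon\in(0,1)$ there are a number $A$ and inputs for Poly-split, depending only on $\varepsilon,L,\alpha$, with the following property. Let $(X,Y)$ have density $e^{-W}$ on $\mathbb R^{d+p}$, with $W\in C^2$ and Hessian between $I$ and $LI$. If $p\ge A$ and $n\ge(d+p)^A$, then
$$\mathrm{Err}\le\varepsilon,\qquad\mathbb P(\mathrm{Rad}>1+\varepsilon)\le\varepsilon.$$
Fitting the method and deciding whether $y\in C(x)$ take a number of elementary real operations that is polynomial in $n,d,p$.

### 4.3 Lower bounds

In this subsection $L\ge3$, $n$ is the total number of instances, and methods may be randomized. The first result shows that the exponent $\varepsilon^{-2}$ is optimal.

**Theorem 14.** Let $X\sim N(0,I_d)$, $k=\lfloor\sqrt d\rfloor$ and $s\in\{1,\dots,k\}$. If $n\le k^s$, every method has $\sup_{\mathcal F_c}\mathrm{Err}\ge c/\sqrt s$.

**Corollary 15.** Let $X\sim N(0,I_d)$, $d\ge\max(p,4)$ and $R=2\sqrt{d+p}$. For $d^K\le n\le d^{\sqrt p/K}$,
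$$c\sqrt{\frac{\log d}{\log n}}\le\inf_{\text{methods}}\ \sup_{\mathcal F_c}\ \mathrm{Err}\le K\sqrt{\frac{\log d}{\log n}}.$$

The second result shows that Theorems 12 and 13 cannot be reached through a consistent density estimate.

**Theorem 16.** Suppose there are no features, and let $k=\lceil16\log((n+1)p)\rceil$.

(a) If $k^3\le p$, every density estimator has $\sup_{\mathcal F_c}\mathbb E\,\mathrm{TV}(\hat f,f)\ge1-e^{-cp/k^3}$.

(b) If $k^3\le c\sqrt p$, every marginally valid method has $\sup_{\mathcal F_c}\mathbb P(\mathrm{Rad}\ge e^{c/k^3})\ge(1-\alpha)/4$.

By (a), density estimation needs $\exp(cp^{1/3})$ instances for large $p$. By (b), with polynomially many instances the worst-case ratio $|C|/|C^*|$ is at least $\exp(cp/\log^3p)$. This is why Definition 2 takes a $p$-th root.

## 5 Final Remarks

In high dimension, the oracle prediction region can be learned long before the predictive density. It is enough to estimate the gradient of the log-density with a small error per coordinate, and then to learn one scalar function of the features. Theorem 4 applies to any fitted $U$, including unnormalized energy models.

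The results have limits. They concern large $p$, and the log-Sobolev inequality excludes modes whose separation grows with $p$. The exponent obtained for Poly-split is exponential in a power of $1/\varepsilon$, and we make no claim about practical performance. The lower bound in Theorem 14 comes from the features, so the exact rate without features remains open. We also do not know whether polynomial time is possible over all of $\mathcal F$.

## A Proofs

Section A.1 proves Theorem 4. Section A.2 contains lemmas used for both methods. Sections A.3 and A.4 prove the upper bounds, and Sections A.5 and A.6 the lower bounds.

We write $\|\cdot\|$ for the $L^2$ norm, $\gamma$ for a standard Gaussian measure, and $h(x)=\mathbb E[V\mid X=x]$ for the entropy. Condition (ii) implies the Poincaré inequality with constant one, sub-Gaussian concentration of Lipschitz functions, and $W_2^2\le2\,\mathrm{KL}$ (Otto and Villani, 2000). With (iii) and Pinsker's inequality, this gives
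$$W_2(f_x,f_{x'})\le L\rho(x,x'),\qquad\mathrm{TV}(f_x,f_{x'})\le L\rho(x,x')/2.\tag{3}$$

### A.1 Proof of Theorem 4

In this subsection $V$ is as in Theorem 4. For a vector field $\xi$, put $\delta\xi=\xi\cdot\nabla V-\operatorname{div}\xi$.

**Lemma 17.**

(a) Let $\xi$ be polynomial, or $C^1$ with bounded derivative. Then $\mathbb E[\varphi\,\delta\xi]=\mathbb E[\nabla\varphi\cdot\xi]$ for every locally Lipschitz $\varphi$ with $\varphi,\nabla\varphi\in L^2$, and
$$\|\delta\xi\|^2\le L\|\xi\|^2+\mathbb E\|\nabla\xi\|_{HS}^2.$$

(b) $p\le\|\nabla V\|^2\le Lp$, and $\mathbb P(|\nabla V|^2\le p/4)\le8L^2/p$.

(c) $\operatorname{Var}V\le Lp$. A set of probability at least $\beta$ has volume at least $\frac\beta2\exp(h-\sqrt{2Lp/\beta})$.

*Proof.* (a) The Poincaré inequality gives finite moments of all orders, so the first identity follows by integrating by parts against cutoffs. For smooth $\xi$ whose derivatives grow polynomially, two integrations by parts give
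$$\mathbb E(\delta\xi)^2=\mathbb E[\xi\cdot\nabla\delta\xi]=\mathbb E\big[\xi^\top\nabla^2V\xi+\operatorname{tr}((\nabla\xi)^2)\big].$$
This proves the bound. The $C^1$ case follows by mollification and dominated convergence.

(b) We have $\|\nabla V\|^2=\mathbb E\Delta V\le Lp$ and $p=\mathbb E[(Y-\mathbb EY)\cdot\nabla V]\le\sqrt p\,\|\nabla V\|$. In particular $L\ge1$. Since $|\nabla V|$ is $L$-Lipschitz,
$$\mathbb E\big(|\nabla V|-\|\nabla V\|\big)^2\le2\operatorname{Var}|\nabla V|\le2L^2.$$
Markov's inequality gives the tail bound.

(c) The variance bound follows from (b). By Chebyshev's inequality, the set has mass at least $\beta/2$ in the region where $V\ge h-\sqrt{2Lp/\beta}$. ∎

The next proof uses the integration by parts familiar from Malliavin calculus, with a test function clipped at a random height.

**Lemma 18.** For every $a\in\mathbb R$ and every locally Lipschitz $D$,
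$$\mathbb P(|V-a|\le|D|)\le\frac{6L\|D\|+4L\|\nabla D\|}{\sqrt p}+\frac{8L^2}p.$$

*Proof.* Let $E=\{|V-a|\le|D|\}$, and let $\varphi$ be $V-a$ clipped to $[-|D|,|D|]$. Almost everywhere, $\nabla\varphi=\nabla V$ on $E$ and $|\nabla\varphi|\le|\nabla D|$ off $E$. Lemma 17 gives $\|\delta\nabla V\|^2\le2L^2p$. Therefore
$$\mathbb E\big[|\nabla V|^2\mathbb I_E\big]\le\mathbb E[\varphi\,\delta\nabla V]+\|\nabla D\|\|\nabla V\|\le L\sqrt p\,\big(\sqrt2\|D\|+\|\nabla D\|\big).$$
Finally, $\mathbb P(E)\le\frac4p\mathbb E[|\nabla V|^2\mathbb I_E]+\mathbb P(|\nabla V|^2\le p/4)$. ∎

*Proof of Theorem 4.* Let $D=U-V-(t-q)$, so that $\{U\le t\}=\{V+D\le q\}$. Its symmetric difference with $C^*$ lies in $\{|V-q|\le|D|\}$. We have $\|\nabla D\|=\sqrt J$ and, by the Poincaré inequality, $\|D\|\le\sqrt J+|t-t^*|$. Apply Lemma 18. ∎

### A.2 Auxiliary results

For a fixed $U$, write $t^*(x)=q(x)+\mathbb E[U-V\mid X=x]$ and
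$$e_t(x)=\mathbb P(U\le t(X)\mid X=x)-(1-\alpha),\qquad\kappa(t)=\mathbb E|e_t(X)|.$$

**Lemma 19.** Assume (i) and (ii). Fix $U$, locally Lipschitz in $y$ with $J<\infty$, a function $t$, and sets $\Gamma(x)$ with $\mathbb P(Y\notin\Gamma(X))=b$. Let $S=U-t$ on $\Gamma$ and $S=\infty$ elsewhere. Then the region (2) satisfies
$$\mathbb P(\hat S=\infty)\le K(b+n^{-1/2}),\qquad\mathrm{Err}\le K\big(\kappa(t)+b+\sqrt{J/p}+p^{-1}+n^{-1/2}\big).$$

*Proof.* Let $\omega$ be the Kolmogorov distance between the law of $S$ and its empirical law on $\mathbb D_3$, so $\mathbb E\omega\le Kn^{-1/2}$. If $\hat S=\infty$, then $b+\omega+1/n\ge\alpha$. Markov's inequality gives the first claim.

For the second, assume $J\le p$, since otherwise it is trivial. On each level set of $U(x,\cdot)$ we have $\nabla U=0$ almost everywhere. By Lemma 17(b), each finite atom of $S$ therefore has mass at most $(8L^2+4J)/p$.

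Suppose $\hat S<\infty$ and put $\tilde t=t+\hat S$. Conditionally on $\mathbb D_3$,
$$|\mathbb Ee_{\tilde t}(X)|\le r:=b+\omega+1/n+(8L^2+4J)/p.$$
The difference $e_{\tilde t}-e_t$ has one sign for all $x$, so $\kappa(\tilde t)\le2\kappa(t)+r$.

Sublevel sets of $U(x,\cdot)$ are nested. Writing $\mathbb P_x$ for the law of $Y$ given $X=x$, it follows that
$$\mathbb P_x(\{U\le\tilde t\}\triangle C^*)\le|e_{\tilde t}(x)|+2\,\mathbb P_x(\{U\le t^*\}\triangle C^*).$$
Apply Theorem 4 and average. Intersecting with $\Gamma$ adds at most $b$. ∎

The next lemma shows that the ideal cutoff is nearly Lipschitz at the scale $\sqrt p$ that matters in Theorem 4. We use the Buser–Ledoux inequality (Ledoux, 2004; De Ponti and Mondino, 2021): if $\nabla^2V\succeq-LI$ and the Poincaré constant is at most one, then
$$\mathbb E|u-\operatorname{med}u|\le K\,\mathbb E|\nabla u|\tag{4}$$
for locally Lipschitz $u$, with $K$ depending only on $L$. The entropy bound in part (a) follows Polyanskiy and Wu (2016).

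**Lemma 20.** Assume (i)–(iii), and write $\rho=\rho(x,x')$.

(a) $|h|\le Kp$, $|q-h|\le K\sqrt p$, and $|h(x)-h(x')|\le K\sqrt p\,\rho$.

(b) $|q(x)-q(x')|\le K(\sqrt p\,\rho+1)$.

(c) Suppose that the conditional density $g=e^{-U}$ also satisfies (i)–(iii). Then there is a $K\sqrt p$-Lipschitz function $u$, with $|u|\le K_0p$, such that $|u-t^*|\le K$ on $\mathcal X_0=\{x:J_x\le p\}$. Here $K_0$ depends only on $L$ and $\alpha$.

*Proof.* If $\|\nabla^2F\|_{op}\le L$, a Taylor expansion along an optimal coupling gives
$$\int F\,d\mu'-\int F\,d\mu\le\|\nabla F\|_{L^2(\mu)}W_2(\mu,\mu')+\tfrac L2W_2(\mu,\mu')^2.\tag{5}$$

(a) Take two densities $f_1,f_2$ that satisfy (i) and (ii), and translate them to have the same mean. This preserves their entropies, does not increase $W_2$, and makes $W_2\le2\sqrt p$. By (5),
$$h(f_2)\le-\int f_2\log f_1\le h(f_1)+2L\sqrt p\,W_2.$$
Compare $f_x$ with $\gamma$ for the first claim, and with $f_{x'}$, using (3), for the third. The second follows from Chebyshev's inequality.

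(b) If $L\rho>\alpha/2$, use (a). Otherwise, note that $V(x',\cdot)-V(x,\cdot)$ is $L\rho$-Lipschitz and has nonpositive mean under $f_{x'}$. Under that law it exceeds $1$ with probability at most $L^2\rho^2\le L\rho/2$. With (3),
$$\mathbb P_{x'}\big(V(x',Y)\le a+1\big)\ge\mathbb P_x\big(V(x,Y)\le a\big)-L\rho\quad\text{for all }a.$$
Hence $q(x')\le q^++1$, where $q^+$ is the smallest $(1-\alpha+L\rho)$-quantile of $V(x,Y)$ under $f_x$.

Apply (4) to $V(x,\cdot)$ clipped to $[q(x),q^+]$. The two endpoints have masses at least $1-\alpha$ and $\alpha/2$, and the event $E=\{q(x)<V<q^+\}$ has mass at most $L\rho$. Thus
$$q^+-q(x)\le K\,\mathbb E_x\big[|\nabla V|\mathbb I_E\big]\le K\big(L\rho\sqrt{Lp}+L\big),$$
where the last step uses $\operatorname{Var}|\nabla V|\le L^2$. Now exchange $x$ and $x'$.

(c) Here $t^*=q+k$ with $k(x)=\mathrm{KL}(f_x\|g_x)$. On $\mathcal X_0$, condition (ii) for $g$ gives $0\le k\le p/2$ and $W_2(f_x,g_x)\le\sqrt p$.

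We claim that $k$ is $K\sqrt p$-Lipschitz on $\mathcal X_0$. Only $\rho\le\sqrt p$ needs proof, and by (a) it suffices to treat $k+h=\mathbb E_xU(x,Y)$. Its increment is
$$\mathbb E_{x'}\big[U(x',Y)-U(x,Y)\big]+(\mathbb E_{x'}-\mathbb E_x)U(x,Y).$$
The first integrand is $L\rho$-Lipschitz with nonpositive mean under $g_{x'}$, so the first term is at most $L\rho\sqrt p$. By (3) and (5), the second is at most $K(\sqrt p\,\rho+\rho^2)$. This proves the claim.

Thus, on $\mathcal X_0$, we have $|t^*|\le K_0p$ and $|t^*(x)-t^*(x')|\le K(\sqrt p\,\rho+1)$. Take
$$u(x)=\inf_{x'\in\mathcal X_0}\{t^*(x')+K\sqrt p\,\rho(x,x')\},$$
clipped to $[-K_0p,K_0p]$. If $\mathcal X_0$ is empty, take $u=0$. ∎

### A.3 Proof of Theorem 12

We use Theorem 1 of Vempala and Wibisono (2019). Under (i) and (ii), after $\ell$ steps of the unadjusted Langevin algorithm with step size $\tau\le1/(4L^2)$, the KL divergence to the target is at most $e^{-\tau\ell}\mathrm{KL}_0+8\tau L^2p$, where $\mathrm{KL}_0$ is its initial value.

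**Lemma 21.** Let $\varepsilon$ and $s$ be as in Theorem 12. There is a subset $\mathcal G$ of $\mathcal F$ (respectively $\mathcal F_c$) with
$$\log|\mathcal G|\le KpN_s(3Lp)^{2s}\log(2R)$$
such that, for every $f$ in the class, some member of $\mathcal G$ has $\int J_x\,d\nu\le K\varepsilon^2p$.

*Proof.* Let $m(x)$ be the mean of $f_x$. It is $L$-Lipschitz by (3). Also $|\nabla V(x,m(x))|\le L\sqrt p$, because $\mathbb E_x\nabla V=0$.

Put $\tau=\varepsilon^2/(4L^2)$ and $\ell=\lceil\tau^{-1}\log\varepsilon^{-2}\rceil\le2L^2p+1$. For a standard Gaussian $z=(z_0,\dots,z_\ell)$, whose dimension is at most $4L^2p^2$, define
$$T_0=m(x)+z_0,\qquad T_{j+1}=T_j-\tau\nabla V(x,T_j)+\sqrt{2\tau}\,z_{j+1},\qquad T_f(x,z)=T_\ell.$$
By (ii), $\mathrm{KL}_0\le\frac12\mathbb E|\nabla V(x,T_0)-z_0|^2\le Kp$. Hence
$$W_2\big(\operatorname{law}T_f(x,\cdot),f_x\big)\le K\varepsilon\sqrt p.\tag{6}$$

The map $y\mapsto y-\tau\nabla V(x,y)$ is $\lambda$-Lipschitz, with $\lambda=1+\tau L$ over $\mathcal F$ and $\lambda=1-\tau$ over $\mathcal F_c$. The Lipschitz constants $a_j$ and $b_j$ of $T_j$, in $z$ and in $x$, satisfy
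$$a_{j+1}^2\le\lambda^2a_j^2+2\tau,\qquad b_{j+1}\le\lambda b_j+\tau L,\qquad a_0=1,\quad b_0\le L.$$
So $a_\ell$ and $b_\ell$ are at most $K\varepsilon^{-2L}$ over $\mathcal F$, and at most $K$ over $\mathcal F_c$. In both cases they are at most $K\varepsilon\sqrt s$.

Let $\Psi_f=(T_f,\nabla V(x,T_f))\in L^2(\nu\otimes\gamma;\mathbb R^{2p})$. By (6) and (iv), $\|\Psi_f\|\le KR$. By the Hermite expansion, a 1-Lipschitz function of $z$ is within $s^{-1/2}$ of a polynomial of degree at most $s$. Project each coordinate of $\Psi_f$ on these polynomials in $z$, and on $\Phi_s$ in $x$. This shows that $\Psi_f$ is within $K\varepsilon\sqrt p$ of a fixed space of dimension at most $2pN_s(3Lp)^{2s}$.

Cover the ball of radius $KR$ in that space by balls of radius $\varepsilon\sqrt p\ge1$. For each ball that contains the projection of some $\Psi_g$, put one such $g$ in $\mathcal G$. This gives the stated size.

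Every $f$ now has a $g=e^{-U}\in\mathcal G$ with $\|\Psi_f-\Psi_g\|\le K\varepsilon\sqrt p$. The field $\xi=\nabla V-\nabla U$ satisfies
$$\|\xi(x,T_f)\|\le\|\nabla V(x,T_f)-\nabla U(x,T_g)\|+L\|T_g-T_f\|\le K\varepsilon\sqrt p.$$
Since $\xi$ is $2L$-Lipschitz in $y$, (6) allows us to replace $T_f$ by $Y\sim f_x$. ∎

*Proof of Theorem 12.* Take $\mathcal G$ from Lemma 21. Let $\mathcal T$ be an $\varepsilon\sqrt p$-net of the ball of radius $K_0p$ in $\Phi_s$, with $\log|\mathcal T|\le KN_s\log(2p)$.

*The fitted log-density.* Every loss in Step 1 is bounded in absolute value by $K(R^2+\rho(X,x_0)^2+|Y-m(X)|^2)$. This envelope has sub-exponential norm at most $KR^2$. Since $\log(2|\mathcal G|)/n\le Kp/R^4$, Bernstein's inequality and a union bound show that the largest deviation of the empirical losses from their means has expectation at most $K\sqrt p$. The selected $U$ therefore has
$$\mathbb EJ\le K\varepsilon^2p+K\sqrt p\le K\varepsilon^2p.\tag{7}$$

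*The cutoff.* Condition on $\mathbb D_1$ and take $u$ from Lemma 20(c). By Assumption 10, some $t^\circ\in\mathcal T$ has $\|t^\circ-u\|_{L^2(\nu)}\le K\varepsilon\sqrt p$. Since $\mathbb P(X\notin\mathcal X_0)\le J/p$, Theorem 4 gives
$$\kappa(t^\circ)\le J/p+K\big(\sqrt{J/p}+\varepsilon\big).$$

Let $\Theta(t,t')=\mathbb E[\operatorname{sign}(t-t')e_t]$, and let $\omega$ be the largest error of its empirical version over $\mathcal T^2$. Hoeffding's inequality gives $\mathbb E\omega\le K\sqrt{\log(2|\mathcal T|)/n}\le K\varepsilon$. Coverage increases with the cutoff, so
$$\mathbb E|e_{\hat t}-e_{t^\circ}|=\Theta(\hat t,t^\circ)+\Theta(t^\circ,\hat t)\le2\kappa(t^\circ)+2\omega.$$
The inequality uses the definition of $\hat t$ and the bound $\Theta(t^\circ,\cdot)\le\kappa(t^\circ)$. Hence $\kappa(\hat t)\le3\kappa(t^\circ)+2\omega$. Lemma 19 with $b=0$, together with (7), gives $\mathrm{Err}\le K\varepsilon$.

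*The volume.* By (1), outside an event of probability $K\varepsilon$, the conditional coverage of $C(X)$ is at most $1-\alpha/2$. In that case Chebyshev's inequality gives
$$\hat t(x)+\hat S\le\mathbb E_xU+K\sqrt{\operatorname{Var}_xU}\le h(x)+J_x+K\sqrt p,$$
because $\mathbb E_xU\le h(x)+J_x/2$ and $\operatorname{Var}_xU\le2Lp+2J_x$. As $e^{-U}$ is a density, $\log|C(x)|\le\hat t(x)+\hat S$. Lemma 17(c) then gives $\log\mathrm{Rad}\le J_X/p+K/\sqrt p$. The right side has mean at most $K\varepsilon^2$, and Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 13

Let $\mu$ be the joint law and $\bar\nabla$ the gradient in all variables. The marginals of $\mu$ satisfy the same Hessian bounds, by the Brascamp–Lieb inequality. Hence the conditional law of $Y$ given $X$, and that of $Y_j$ given $(X,Y_1,\dots,Y_{j-1})$, satisfy (i)–(iii).

Let $\Pi_k$ be the projection on polynomials of degree at most $k$, and put $E_k(F)=\|F-\Pi_kF\|$. We use the following recent result, which is needed nowhere else in the paper.

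**Approximation theorem** ([GR], Theorem 1.1). Under any 1-strongly log-concave probability measure, in any dimension, every 1-Lipschitz $F$ has $E_k(F)^2\le1/(k+1)$.

We must approximate $\nabla V$ by the *gradient* of a polynomial, which takes two more steps. The first uses a tensorization argument in the spirit of Gozlan et al. (2015). Here $\delta$ is the operator of Section A.1 for the potential $W$.

**Lemma 22.**

(a) $\sum_{k\ge0}E_k(F)^2\le\|\bar\nabla F\|^2$ for every $F\in H^1(\mu)$.

(b) If $P$ has degree at most $k$, then $\|\bar\nabla P\|^2\le Lk\|P\|^2$. If a polynomial field $\xi$ has degree at most $k-1$, then $\|\delta\xi\|^2\le Lk\|\xi\|^2$.

*Proof.* (a) Let $\sigma=\|\bar\nabla F\|$. We first show that
$$E_k(F)^2\le\sigma^2/(k+1).\tag{8}$$
By density, assume that $F$ is centered and bounded, with bounded first and second derivatives. Under $\mu^{\otimes N}$, let $G=N^{-1/2}\sum_iF(z_i)$. Then $E_k(G)=E_k(F)$, since $\sum_i(F-\Pi_kF)(z_i)$ is orthogonal to all polynomials of degree at most $k$.

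Consider the set where $|\bar\nabla G|\le\sigma+N^{-1/8}$ and $|G|\le N^{1/8}$. On this set $G$ is $(\sigma+o(1))$-Lipschitz. For distances below $N^{1/4}$ this holds because the Hessian of $G$ is $O(N^{-1/2})$, and for larger distances it follows from the bound on $|G|$.

By Hoeffding's inequality, the complement of this set has probability smaller than any power of $1/N$. So a Lipschitz extension, clipped at $\pm N^{1/8}$, differs from $G$ by $o(1)$ in $L^2$. Apply the approximation theorem to it and let $N\to\infty$. This proves (8).

Now normalize $\|F\|=1$ and write $F=\sum_kF_k$, where $F_k=(\Pi_k-\Pi_{k-1})F$. Let $d_1,d_2,\dots$ be i.i.d. with $\mathbb P(d_i=k)=\|F_k\|^2$. A product $F_{k_1}\otimes\dots\otimes F_{k_N}$ has degree at most $\sum_ik_i$ and is orthogonal to all polynomials of lower degree. So (8), applied to $F^{\otimes N}$ under $\mu^{\otimes N}$, reads
$$\mathbb P(d_1+\dots+d_N>k)\le N\sigma^2/(k+1).$$
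If $\sigma^2<a<\mathbb Ed_1$, the choice $k=\lfloor Na\rfloor$ contradicts the law of large numbers. Hence $\sum_kE_k(F)^2=\mathbb Ed_1\le\sigma^2$.

(b) The first bound is trivial for $k=0$. If it holds for $k-1$, Lemma 17(a) gives the second bound for $k$. Then $\|\bar\nabla P\|^2=\mathbb E[P\,\delta\bar\nabla P]\le\sqrt{Lk}\,\|P\|\|\bar\nabla P\|$, which is the first bound for $k$. ∎

**Lemma 23.** We have $\operatorname{Var}V(X,Y)\le2L^2p$. For every $s\ge2$, some polynomial $P$ of degree at most $s$ has $\|P\|^2\le2L^2p$ and $\|\nabla P-\nabla V\|^2\le4L^3p/\log s$.

*Proof.* Since $\nabla_xV=\nabla_xW-\mathbb E[\nabla_xW\mid X]$, the conditional Poincaré inequality gives $\|\nabla_xV\|^2\le\mathbb E\|\nabla\nabla_xW\|_{HS}^2\le L^2p$. Thus $\operatorname{Var}V\le\|\bar\nabla V\|^2\le2L^2p$.

Put $r_k=V-\Pi_kV$. The coordinates of $\nabla V$ are $L$-Lipschitz, so
$$\|(I-\Pi_{k-1})\nabla r_k\|^2=\|(I-\Pi_{k-1})\nabla V\|^2\le L^2p/k.$$
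For $\xi=\Pi_{k-1}\nabla r_k$, extended by zero in the $x$ directions, Lemma 22(b) gives $\|\xi\|^2=\mathbb E[r_k\,\delta\xi]\le\sqrt{Lk}\,E_k(V)\|\xi\|$. Therefore
$$\sum_{k=1}^s\frac{\|\nabla r_k\|^2}k\le\sum_{k\ge1}\Big(\frac{L^2p}{k^2}+LE_k(V)^2\Big)\le4L^3p,$$
by Lemma 22(a). Take $P=\Pi_kV-\mathbb EV$ for the best $k\le s$. ∎

*Proof of Theorem 13.* Fix a small $\eta$. Choose $s$ with $4L^3/\log s\le\eta$, and let $s'=\lceil s/\eta\rceil$, $M=\lceil\eta^{-5}\rceil$ and $s''=M^6$. The constants $K$ do not depend on $\eta$. We take $p$ large in terms of $\eta$, and $o(1)$ refers to $p\to\infty$, uniformly in $d$ and $W$.

Let $\bar s=\max(s',s'')$, and let $N\le(d+p+1)^{\bar s}$ be the dimension of the polynomials of degree at most $\bar s$. Under a log-concave measure these satisfy $\|P\|_{L^4}\le K^{\bar s}\|P\|$ (Carbery and Wright, 2001). So, in a $\mu$-orthonormal basis, their Gram matrix $\hat G$ on $\mathbb D_1$ has $\mathbb E\|\hat G-I\|_{HS}^2\le K^{\bar s}N^2/n$. For large $A$, the event $\Omega=\{\|\hat G-I\|_{op}\le1/p\}$ has probability $1-o(1)$. Expectations over the data below are restricted to $\Omega$.

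*Step 1.* Up to a constant, the population objective is $\|\nabla P-\nabla V\|^2+\eta\|P\|^2$. By Lemma 22(b), $\|\Delta P\|\le\sqrt p\,Ls\|P\|$. On $\Omega$, the empirical objective differs from its population value by at most
$$p^{-1}\big(\|\nabla P\|^2+2\|\Delta P\|+\eta\|P\|^2\big)\le\tfrac\eta2\big(\|P\|^2+p\big).$$
Comparing $U$ with the polynomial in Lemma 23 gives $J\le K\eta p$ and $\|U\|^2\le Kp$.

*Step 2.* Write $t^*=q-h+v$, with $v(x)=\mathbb E_xU$. Then
$$\nabla_xv=\mathbb E_x\nabla_xU-\operatorname{Cov}_x(U,\nabla_xW).$$
By the conditional Poincaré inequality, the covariance has norm at most $L\sqrt{\operatorname{Var}_xU}$. Hence $\|\nabla_xv\|\le K\sqrt{sp}$ by Lemma 22(b).

By Lemma 20(a,b) and the infimum construction in the proof of part (c), $q-h$ is within $K$ of a $K\sqrt p$-Lipschitz function. Applying (8) under the law of $X$, the polynomial $t^\circ=\Pi_{s'}t^*$ has $\|t^\circ-t^*\|\le K\sqrt{\eta p}$. It is feasible, since $\|t^\circ\|\le\|t^*\|\le K\sqrt p$.

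The feasible ball has radius $p$, and the stochastic subgradients have second moment at most $2N$. With step size $p/\sqrt{2Nn}$, the expected optimization error is at most $p\sqrt{2N/n}=o(1)$ (Nemirovski et al., 2009).

Let $Z=V+\mathbb E[U-V\mid X]$, and let $F_x$ be its conditional distribution function. Then $\mathbb E|U-Z|\le\sqrt J$, and $t^*$ is a conditional $(1-\alpha)$-quantile of $Z$. Since $\psi$ is 1-Lipschitz,
$$\mathbb E\int_{t^*(X)}^{\hat t(X)}\big(F_X(a)-(1-\alpha)\big)\,da=\mathbb E\big[\psi(Z-\hat t)-\psi(Z-t^*)\big]\le K\sqrt{\eta p}.$$

By Lemma 18 with constant $D$, the law $F_x$ gives mass at most $Kw/\sqrt p+K/p$ to any interval of length $w$. So the inner integral is at least
$$c\sqrt p\,\big(|F_x(\hat t)-(1-\alpha)|-K/p\big)_+^2.$$
Lemma 18 with $D=U-Z$ gives $|\mathbb P_x(U\le\hat t)-F_x(\hat t)|\le K(\sqrt{J_x/p}+1/p)$. Together these bounds yield $\mathbb E\kappa(\hat t)\le K\eta^{1/4}$.

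*Step 3.* Fix $j$. Let $\phi_z$ be the conditional density of $Y_j$, $m(z)$ its mean, and $\pi_l(z)$ the mass it gives to $I_l$. By (3), $m$ and $\pi_l$ are $L$-Lipschitz.

On $\Omega$, each least squares fit is within mean squared error $K^{\bar s}N/n=o(1)$ of the corresponding $L^2$ projection. This follows from the normal equations and the $L^4$ bound above. The approximation theorem now gives
$$\mathbb E(\hat m-m)^2\le K,\qquad\mathbb E\sum_l|\hat\pi_l-\pi_l|\le K/M.$$

Since $\int|\phi_z'|\le\sqrt L$, we have $\phi_z\le\sqrt L$, and $\phi_z$ is within $\sqrt L/M$ in $L^1$ of its histogram with bins of width $1/M$. Its mass outside the window $|y_j-\hat m|\le M/2$ is at most $2(1+|\hat m-m|)/M$. Folding the histogram into that window modulo $M$ produces $g_j^0$, with $\pi$ in place of $\hat\pi$. Therefore $\mathbb E\|\phi_z-g_j^0\|_{L^1}\le K/M$.

The event $\phi_z>(1+\eta)g_j^0$ thus has probability at most $K/(\eta M)$. Off this event, $\log(\phi_z/g_j)\le4\eta$. Everywhere, $\log(\phi_z/g_j)\le K+\log(1/\eta)+|y_j-\hat m|$. By Cauchy–Schwarz, $\mathbb E\log(\phi_z/g_j)\le K\eta$.

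Summing over $j$ gives $\mathbb E\log(f/g)\le K\eta p$. The negative part of $\log(f/g)$ has mean at most one. With $\bar h=\mathbb EV$ and the variance bound in Lemma 23, we obtain
$$\mathbb E|\log g(Y|X)+\bar h|+\mathbb E|\hat h-\bar h|+\mathbb E|h(X)-\bar h|\le K\eta p.$$
In particular, $\mathbb P(Y\notin\Gamma(X))\le K\sqrt\eta$.

*Conclusion.* Lemma 19 gives $\mathrm{Err}\le K\eta^{1/4}$ and $\mathbb P(\hat S=\infty)\le K\sqrt\eta$. If $\hat S<\infty$, then $C(x)\subset\Gamma(x)$, and $\log|\Gamma(x)|\le\hat h+\sqrt\eta\,p$ because $g$ is a density. Lemma 17(c) and Markov's inequality give $\mathbb P(\log\mathrm{Rad}>2\sqrt\eta)\le K\sqrt\eta$. Choose $\eta$ small and then $A$ large.

The computation consists of polynomially many linear algebra problems of size at most $N$, one pass of subgradient descent and a sort. ∎

### A.5 Proofs of Theorem 14 and Corollary 15

Here and in Section A.6 we construct potentials with Hessian between $I/2$ and $3I/2$. Dividing $Y$ by $\sqrt2$ puts the Hessian between $I$ and $3I$ and changes none of the losses.

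*Proof of Theorem 14.* We first reduce to a regression problem. Let $B_0$ be the centered ball with $\gamma(B_0)=1-\alpha$, let $r$ be its radius, and put
$$w(y)=\tanh\big((|y|^2-r^2)/\sqrt p\big).$$
Since $r^2\le Kp$ and the derivatives of $\tanh$ decay exponentially, $|\nabla w|$ and $\|\nabla^2w\|_{op}$ are at most $K$. For small $|\theta|$, the density $f^\theta\propto e^{-|y|^2/2-\theta w}$ has the required Hessian bounds, and its hpd set is a centered ball $B_\theta$.

Uniformly in $y$ and $p$, $df^\theta/d\gamma=1-\theta(w-\int w\,d\gamma)+O(\theta^2)$. The balls are nested, so $\gamma(B_\theta\triangle B_0)=O(|\theta|)$. Hence
$$\gamma(B_\theta)=1-\alpha-\beta\theta+O(\theta^2),\qquad\beta=-\operatorname{Cov}_\gamma(\mathbb I_{B_0},w)\ge\min(\alpha,1-\alpha)\int|w|\,d\gamma\ge c.$$
The last bound is uniform in $p$ by the central limit theorem.

Let $f_x=f^{\theta(x)}$ with $|\theta(x)|\le\theta_0=c_0/\sqrt s$, where $c_0$ is small. Given a region $C$, let $\hat\theta(x)$ be $(1-\alpha-\gamma(C(x)))/\beta$, clipped to $[-\theta_0,\theta_0]$. Since $d\gamma/df^\theta$ is bounded,
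$$\mathbb E|\hat\theta(X)-\theta(X)|\le K\,\mathrm{Err}+K\theta_0^2.\tag{9}$$

Next we put a prior on $\theta(\cdot)$. Take $s$ disjoint blocks of $k$ features each. The $Q=k^s$ monomials $\chi_i(x)$ that use one feature from each block are orthonormal. For $a\sim N(0,I_Q)$, set
$$F_a=Q^{-1/2}\sum_ia_i\chi_i,\qquad\theta_a=\theta_0\,P_{1/s}(\operatorname{sign}F_a),$$
where $P_t$ is the Ornstein–Uhlenbeck semigroup. It maps functions bounded by one to $(2t)^{-1/2}$-Lipschitz functions. So $\theta_a$ is $c_0$-Lipschitz, and the rescaled model lies in $\mathcal F_c$.

Since $P_{1/s}F_a=e^{-1}F_a$,
$$\mathbb E\langle\theta_a,F_a\rangle=\frac{\theta_0}e\,\mathbb E|F_a(X)|=\frac{\theta_0}e\sqrt{\frac2\pi}\,\big(\mathbb E\sqrt\zeta\big)^s\ge c\theta_0.$$
Here $k\zeta$ is chi-squared with $k$ degrees of freedom. We used $s\le k$ and $\mathbb E\sqrt\zeta\ge(1+2/k)^{-1/2}$, which follows from Hölder's inequality.

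The mutual information $\mathcal I$ between $a$ and the data is at most $Kn\theta_0^2$. For an independent copy $a'$, the variable $\langle\hat\theta,F_{a'}\rangle$ is conditionally centered Gaussian, with variance at most $\theta_0^2/Q$. The Donsker–Varadhan inequality, used as in Russo and Zou (2016), gives
$$\mathbb E\langle\hat\theta,F_a\rangle\le\theta_0\sqrt{2\mathcal I/Q}\le K\theta_0^2.$$

As $\mathbb E\|F_a\|^2=1$, Cauchy–Schwarz gives $\mathbb E\|\theta_a-\hat\theta\|^2\ge c\theta_0^2$ when $c_0$ is small. Since $|\theta_a-\hat\theta|\le2\theta_0$, the left side of (9), averaged over $a$, is at least $c\theta_0$. The constants here do not depend on $c_0$, so a small enough $c_0$ completes the proof. ∎

*Proof of Corollary 15.* For the upper bound, split the data in three and apply Theorem 12 with $s=\lfloor\log n/(K\log d)\rfloor$ and $\varepsilon=s^{-1/2}$. For the lower bound, apply Theorem 14 with $s=\lceil\log n/\log k\rceil$, noting that $k\ge d^{1/4}$. The range of $n$ ensures $1\le s\le\sqrt p$ in both cases. ∎

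### A.6 Proof of Theorem 16

*The construction.* Let $\{v_j\}$ be a maximal $1/2$-separated subset of the unit ball of $\mathbb R^k$. For $u\in\mathbb R^k$, define probabilities $\pi_j(u)\propto e^{\lambda v_j\cdot u}$ with $\lambda=80\sqrt k$. For Gaussian $u$, integration by parts gives
$$\sqrt k\ge\mathbb E\sum_j\pi_j\,v_j\cdot u=\frac\lambda2\,\mathbb E\sum_{i,j}\pi_i\pi_j|v_i-v_j|^2\ge\frac\lambda8\,\mathbb E\big(1-\max_j\pi_j\big).$$
So the *cores* $\{\pi_j\ge3/4\}$ have total mass at least $0.6$.

The *cells* $\{\pi_j>1/2\}$ are disjoint. On the $j$-th cell, $v_j$ maximizes $v_i\cdot u$, so $v_j\cdot u\ge|u|/2$ by maximality of the separated set. By the standard bound for spherical caps, each cell has mass at most $e^{-k/8}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $1/2$ and equals one above $3/4$. For signs $a_j$ and $\tau=c_0/k$, consider the law on $\mathbb R^{k+1}$ whose density with respect to $\gamma$ is
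$$1+\tau\sin(u')\sum_ja_j\chi(\pi_j(u)),\qquad(u,u')\in\mathbb R^k\times\mathbb R.$$
At each point at most one term is active. Its gradient is $O(\lambda)$ and its Hessian is $O(\lambda^2)$. For small $c_0$, the logarithm of this density therefore has Hessian norm at most $1/2$.

Let $f_a$ be the product of $\lfloor p/(k+1)\rfloor$ such blocks, with the remaining coordinates Gaussian. Its mean has norm at most $\sqrt p$. Draw all signs independently and uniformly. The $u$ coordinates are standard Gaussian for every $a$.

*Part (a).* Given the data, the blocks remain independent and the signs of unvisited cells remain uniform. In each block, the visited cells have mass at most $ne^{-k/8}\le0.1$. So the unvisited cores have mass at least $1/2$. On them we use
$$\tfrac14\big(\sqrt{1+b}+\sqrt{1-b}\big)^2\le1-b^2/4,\qquad b=\tau\sin u',$$
and elsewhere we use Jensen's inequality. This gives
$$\int\big(\mathbb E[\sqrt{f_a}\mid\text{data}]\big)^2\le(1-c\tau^2)^{\lfloor p/(k+1)\rfloor}\le e^{-cp/k^3}.$$
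Since $1-\mathrm{TV}(\hat f,f_a)\le\int(\hat ff_a)^{1/2}$, Cauchy–Schwarz proves (a).

*Part (b).* Consider $n+1$ instances. The probability that two of them share a cell in some block is at most $p(n+1)^2e^{-k/8}\le1/p$. If none do, averaging over the signs makes all the $u'$ coordinates independent Gaussians. So the averaged law of the instances is within $1/p$, in total variation, of the Gaussian law.

Marginal validity then gives $\mathbb E\gamma(C)\ge1-\alpha-2/p$. The condition $k^3\le c\sqrt p$ forces $p$ to be large. So, for some $a$, we have $\gamma(C)\ge(1-\alpha)/2$ with probability at least $(1-\alpha)/4$. On that event, Lemma 17(c) gives $\log|C|\ge h(\gamma)-K\sqrt p$.

Since the sine is odd, $\mathbb E|Y|^2=p$ under $f_a$. Hence
$$h(f_a)=h(\gamma)-\mathrm{KL}(f_a\|\gamma)\le h(\gamma)-cp/k^3,$$
by Pinsker's inequality in each block. Also $\log|C^*|\le q\le h(f_a)+K\sqrt p$. Therefore $\log\mathrm{Rad}\ge c/k^3-K/\sqrt p$ on the event above, which proves (b). ∎
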